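\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\oXi}{\overline{\Xi}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\Large\bf Estimation in spiked models with any prior and any noise profile:\\
A replica formula for the Franz--Parisi potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
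\maketitle

\vspace{-.5in}
\begin{abstract}
We consider the estimation of a rank-one matrix or tensor whose entries are observed in Gaussian noise, each with its own signal-to-noise ratio. We prove a variational formula for the Franz--Parisi potential, and more generally for the free entropy of any set of configurations, in terms of a linear Gaussian model. The prior is an arbitrary measure with bounded coordinates: it need not be a product, and it need not match the spike. The signal-to-noise ratios form an arbitrary weighted hypergraph of large degree: no convexity, block structure or limit shape is assumed. The error is uniform in the prior, and is $O(d^{-1/40})$ on every $d$-regular graph. For i.i.d.\ priors on a finite alphabet the formula involves single-site quantities only, and is the counterpart for spin glasses of the naive mean-field approximation. The proof shows that the strategy of El Alaoui and Krzakala, which is to restrict the system and then interpolate, can always be made sharp.
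\end{abstract}

\section{Introduction}

A basic question in high-dimensional estimation is how much posterior mass lies at a given distance from the truth. The answer, known as the Franz--Parisi potential~\cite{FP95}, encodes the mutual information, the error of a posterior sample, and the barriers that face a local sampler. We study it in the spiked model with a general noise profile. Let $E$ be a family of subsets of $\{1,\dots,N\}$, each of size at least two, with weights $\lambda_e\ge0$. For a spike $x^*\in[-1,1]^N$ one observes
\begin{equation}\label{model}
Y_e=\sqrt{\lambda_e}\,\prod_{i\in e}x_i^*+W_e,\qquad e\in E,
\end{equation}
where the $W_e$ are independent standard Gaussians. The spiked Wigner model is the complete graph with $\lambda_e=\lambda/N$. Other choices give rectangular matrices, symmetric or asymmetric tensors of any order, missing entries, and synchronization on a lattice. We work in the high-noise regime, where for some constant $K$,
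\begin{equation}\label{degree}
\sum_{e\ni i}\lambda_e\le K\qquad\text{for all } i .
\end{equation}
Let
\[
\Xi(r):=\sum_e\lambda_e\prod_{i\in e}r_i,\qquad R(x,x'):=(x_i\cdot x_i')_{i\le N},\qquad H(x):=\sum_e\sqrt{\lambda_e}\,W_e\prod_{i\in e}x_i ,
\]
so that $H$ has covariance $\Xi(R(x,x'))$. We define the free entropy of a finite measure $\mu$ by
\begin{equation}\label{free}
F(\mu):=\frac1N\E\log\int e^{H(x)-\frac12\Xi(R(x,x))}\,\rmd\mu(x).
\end{equation}
Suppose the statistician uses a prior $P$ on $[-1,1]^N$. By Bayes' rule, the Franz--Parisi potential of an interval $I$ of overlaps is
\begin{equation}\label{FP}
\Phi(I):=F(\mu_I),\qquad \rmd\mu_I(x):=\one\{x\cdot x^*/N\in I\}\,e^{\Xi(R(x,x^*))}\,\rmd P(x).
\end{equation}
Up to Gaussian fluctuations of order $\sqrt N$, the logarithm of the posterior probability that the overlap lies in $I$ is $N(\Phi(I)-\Phi(\R))$. The spike is fixed, so $P$ may be wrong. Any other restriction on $x$ only changes $\mu$, and so does generating the data with weights other than the $\lambda_e$ used in the posterior. Our problem is therefore to compute $F(\mu)$ for \emph{every} $\mu$.

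In this problem we let each $x_i$ range over the unit ball $\B$ of $\R^n$. Then $W_e$ is a standard Gaussian tensor, paired with $\bigotimes_{i\in e}x_i$ in the definition of $H$. No constant will depend on $n$. By repeating one vector on many sites, this also covers priors that are only bounded in Euclidean norm.

The formula is defined as follows. Fix an integer $k$. An \emph{overlap path} is a sequence $p=(p_0\le\dots\le p_{k-1})$ in $[0,1]^N$, and a \emph{field path} is a sequence $q=(q_0\le\dots\le q_{k-1})$ in $[0,K]^N$. Its increments are $\Delta_l=q_l-q_{l-1}$, with $q_{-1}=0$. Inequalities, products, quotients and square roots of vectors are taken site by site. With $z_0,\dots,z_{k-1}$ independent standard Gaussian vectors in $(\R^n)^N$, let
\begin{equation}\label{recursion}
X_{k-1}=\log\int\exp\Big(\sum_{l=0}^{k-1}(\sqrt{\Delta_l}\,z_l)\cdot x-\frac12q_{k-1}\cdot R(x,x)\Big)\rmd\mu(x),\qquad
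X_{l-1}=\frac kl\log\E_{z_l}e^{\frac lkX_l},
\end{equation}
and $\psi(q;\mu):=\frac1N\E X_0$. This is Parisi's recursion for a Hamiltonian that is \emph{linear} in $x$. It does not involve the hypergraph. Define the potential
\[
\cJ(p,q;\mu):=\psi(q;\mu)+\frac12\langle p,q\rangle-\frac12\oXi(p),\qquad
\langle p,q\rangle:=\frac1{kN}\sum_lp_l\cdot q_l,\qquad \oXi(p):=\frac1{kN}\sum_l\Xi(p_l).
\]
Let $\cQ$ be the convex hull of the field paths $(\nabla\Xi(p_l))_{l}$, where $p$ ranges over overlap paths. The replica formula is
\[
\phi_k(\mu):=\sup_{\nu}\ \inf_{A:\ \nu(A)\ge e^{-N/k^2}}\ \inf_p\ \sup_{q\in\cQ}\ \cJ(p,q;\mu|_A),
\]
where $\nu$ ranges over probability measures on $\B^N$, $A$ over Borel sets, and $p$ over overlap paths. (Free entropies of the zero measure are $-\infty$.) The two outer optimizations select the dominant part of the configuration space, as the supremum over the overlap does in~\cite{EK18}. The accuracy of the formula is governed by the Gaussian width
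\[
\gamma:=\max\Big\{N^{-1/2},\ \frac1N\E\sup_{r\in[-1,1]^N}g\cdot\nabla\Xi(r)\Big\},\qquad g\sim\mathsf N(0,\mathrm{Id}_N).
\]

\begin{theorem}\label{main}
There exist $k_0$ and $C$, depending only on $K$, such that for every profile satisfying~\eqref{degree}, every nonzero finite measure $\mu$ on $\B^N$, and every integer $k_0\le k\le\gamma^{-1/10}$,
\[
|F(\mu)-\phi_k(\mu)|\le \frac{C}{\sqrt k}.
\]
\end{theorem}

The width is small as soon as a typical site spreads its weight over many other sites:

\begin{lemma}\label{width}
Suppose that $|e|\le s$ for all $e\in E$, and that $\eta:=\frac1N\sum_{i\ne j}\big(\sum_{e\ni i,j}\lambda_e\big)^2\le1$. Then $\gamma^2\le\max\{1/N,\ 2(K^2+1)\eta^{1/(s-1)}\}$.
\end{lemma}

Thus the error in Theorem~\ref{main} can be made $O(N^{-1/40})$ in the spiked Wigner model, and $O(d^{-1/40})$ on any $d$-regular graph with $\lambda_e=\lambda/d$, whatever the relation between $d$ and $N$.

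For a general prior, the theorem reduces the matrix or tensor problem to a linear one. For a product prior the linear problem splits over the sites. Let $n=1$ and $P=P_0^{\otimes N}$, where $P_0$ has finite support $\mathcal A\subset[-1,1]$. Write $\psi_1$ for $\psi$ when $N=1$. For one-site paths $p,q$ and a probability measure $\nu$ on $\mathcal A$, let
\[
G_1(q,\nu):=\inf_{h:\mathcal A\to\R}\big\{\psi_1(q;e^{-h}P_0)+\nu(h)\big\},\qquad
S(p,\nu):=\sup_q\Big\{G_1(q,\nu)+\frac1{2k}\sum_lp_lq_l\Big\}.
\]
Given measures $\nu_1,\dots,\nu_N$ on $\mathcal A$, let $\bar x$ be the vector of their means, and set
\[
\varphi_k(I):=\sup_{\substack{\nu_1,\dots,\nu_N\\ \bar x\cdot x^*/N\in I}}\ \inf_p\ \Big\{\frac1N\Xi(R(\bar x,x^*))+\frac1N\sum_{i=1}^NS(p_{\cdot,i},\nu_i)-\frac12\oXi(p)\Big\}.
\]

\begin{theorem}\label{product}
There exist $k_0$ and $C$, depending only on $K$ and $P_0$, such that the following holds. For every profile satisfying~\eqref{degree}, every spike $x^*$, every interval $I$ and every $k_0\le k\le\gamma^{-1/10}$,
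\[
\Phi(I)-\frac C{\sqrt k}\ \le\ \varphi_k(I)\ \le\ \Phi(I^+)+\frac C{\sqrt k},\qquad I^+:=I+[-k^{-1/2},k^{-1/2}].
\]
\end{theorem}

As an illustration, take $x^*=0$, $I=\R$, $P_0$ uniform on $\{-1,1\}$, and a graph whose weighted degrees all equal $\lambda$. We have $G_1(q,\nu)\le\psi_1(q;P_0)=G_1(q,P_0)$, so $\nu_i=P_0$ is optimal. Moreover $\Xi(r)\le\frac\lambda2|r|^2$, with equality for constant $r$. Hence
\[
\varphi_k(\R)=\inf_p\Big\{S(p,P_0)-\frac{\lambda}{4k}\sum_lp_l^2\Big\},
\]
an infimum over one-site paths that does not depend on the graph. So the Edwards--Anderson model on any $d$-regular graph has the limiting Sherrington--Kirkpatrick free entropy, up to $O(d^{-1/40})$. The same example shows that a condition on the degree is needed. For $0<\lambda\le1$ the Sherrington--Kirkpatrick value is $0$ in our normalization, while a perfect matching has free entropy $\frac12\E\log\cosh(\sqrt\lambda W_e)-\frac\lambda4<0$.

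\section{Comment on earlier results}

When the prior is i.i.d.\ and the spike is drawn from it, the limit of $\E_{x^*}\Phi(\R)$ in the spiked Wigner model is the replica-symmetric formula~\cite{BDM16,LM19,BM19}. Tensors and inhomogeneous noise are treated in~\cite{BMM17,CMX22,GKKZ22}. El Alaoui and Krzakala~\cite{EK18} found a short proof that cuts the configuration space according to the overlap with the spike, and bounds each piece by interpolation. Aubin et al.~\cite{ALMKZ19} adapted it to generative priors. That argument needs a convex interaction, and it only bounds the Franz--Parisi potential from above. As pointed out in~\cite{EK18}, the restricted system loses the Nishimori property, so the adaptive interpolation of~\cite{BM19} does not apply to it.

Without the Nishimori property one faces a spin glass. For i.i.d.\ priors in the spiked Wigner model, the mismatched free entropy and the large deviations of the overlap were computed in~\cite{CCM22,GKKZ23}, building on the Parisi formula~\cite{Gue03,Tal06,Pan13}. Convex profiles with finitely many blocks are treated in~\cite{Pan15}, and Kac profiles in~\cite{FT04}. For non-convex profiles, Mourrat~\cite{Mou21} proved a one-sided bound. The limit was identified recently, in the form of a saddle formula, for centered Ising spins~\cite{CIM26}, spherical spins~\cite{CM26}, Ising spins with external fields~\cite{BoM26}, and vector spins~\cite{CHO26}; see also~\cite{Int26}. These are the closest results to ours. They concern a fixed number of species, with a product or spherical reference measure. Theorem~\ref{main} removes both assumptions and is non-asymptotic. On the other hand, we do not treat the matrix-valued overlaps of~\cite{CHO26}, and we have not tried to optimize the exponents.

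For \emph{non-random} interactions, it is known that the naive mean-field approximation is accurate whenever the gradient of the Hamiltonian has low complexity~\cite{CD16,BMu17,Eld18}. Theorem~\ref{product} is the analogous statement for Gaussian interactions. Here Eldan's Gaussian width condition~\cite{Eld18} is imposed on the covariance instead of the Hamiltonian.

An arbitrary prior leaves no room for a cavity argument and has no symmetry. An arbitrary profile has up to $o(N)$ relevant overlaps, which must be controlled at once. We follow the plan of~\cite{EK18} instead. The Laplace method and Gaussian concentration allow one to compare $e^{o(N)}$ systems at negligible cost. We use this to show that, after a small perturbation, all the relevant overlaps concentrate, and that they keep the same values in every subsystem of mass $e^{-o(N)}$ (Proposition~\ref{sync}). Ultrametricity of the overlaps is not used. This yields an interpolation bound for every subset. We then construct, by a minimax argument and a greedy covering, a partition on whose cells the bound is no larger than $F(\mu)$.

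Several ingredients are borrowed. Obtaining concentration at a point where the free entropy is touched by a paraboloid is an idea of Mourrat~\cite{Mou21}. That the levels of Parisi's recursion can by themselves produce overlap concentration also appears in~\cite{Int26}. The concavity in Lemma~\ref{concave} was proved by Chen, Ho and Issa~\cite{CHO26} under a transitive symmetry, from the matrix-valued Brascamp--Lieb inequality~\cite{Rau13,CE19} and the observation that truncated cascades are log-concave. We need a version without symmetry, and we prove it by the same mechanism.

\section{Proof of Theorem~\ref{main}}

Throughout, $C$ denotes a constant depending only on $K$, and $k\ge k_0$ is large. We set
\[
\theta:=k^{-4},\qquad M:=\exp(N/k^{16}).
\]
Since $N^{-1/2}\le\gamma\le k^{-10}$, we have $N\ge k^{20}$ and $M\ge e^{k^4}$.

The convex hull of $\nabla\Xi([-1,1]^N)$ lies in $[-K,K]^N$ and has Gaussian width at most $\gamma N$. By Sudakov's inequality it contains a Euclidean $(\sqrt N/k)$-net $\cV_0$ with $\log|\cV_0|\le Ck^2\gamma^2N\le CN/k^{18}$. For a finite set $\cV=-\cV\subset[-K,K]^N$ we write $\|r\|_\cV:=\max_{v\in\cV}v\cdot r$. If $\cV\supset\cV_0$, the mean value theorem gives
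\begin{equation}\label{lip}
|\Xi(r)-\Xi(r')|\le\|r-r'\|_\cV+2N/k\qquad\text{for } r,r'\in[-1,1]^N.
\end{equation}
There is also a set $\cN_0\subset\cQ$ of at most $|\cV_0|^k\le M$ paths such that every $q\in\cQ$ is within $2\sqrt N/k$, at every level, of a path in $\cN_0$.

We prove the intermediate statements for measures of finite support. To pass to a general $\mu$, push it forward to a grid. For fixed $N,n,k$, this changes $F(\mu)$ and $\psi(q;\mu)$ by amounts that vanish with the mesh, uniformly in $\mu$ and $q$. Indeed, the exponents change by at most a constant times the mesh times $1+|W|+|z|$.

A \emph{system} is a triple $(t,q,\mu)$, where $t\in[0,1]$ and $q$ is a nondecreasing path, now allowed to take values in $[0,K+2]^N$. Its interpolating Hamiltonian is
\[
X_k(x):=\sqrt t\,H(x)-\frac t2\Xi(R(x,x))+\sum_{l=0}^{k-1}(\sqrt{\Delta_l}\,z_l)\cdot x-\frac12q_{k-1}\cdot R(x,x)+\log\mu(\{x\}).
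\]
Let $X_{k-1}=\log\sum_xe^{X_k(x)}$, define $X_{k-2},\dots,X_0$ by the recursion in~\eqref{recursion}, and let $F(t,q;\mu):=\frac1N\E X_0$. Then $F(1,0;\mu)=F(\mu)$ and $F(0,q;\mu)=\psi(q;\mu)$.

Let $\cF_l$ be generated by $W,z_0,\dots,z_l$. We define a law $\Q$ for $(W,z,x)$ as follows. The pair $(W,z_0)$ is standard Gaussian. Given $\cF_{l-1}$, the vector $z_l$ has density $e^{\frac lk(X_l-X_{l-1})}$ relative to the Gaussian measure. Given $\cF_{k-1}$, the configuration $x$ has probability $e^{X_k(x)-X_{k-1}}$. Multiplying these factors, the density of $\Q$ relative to the product of the Gaussian and counting measures is
\begin{equation}\label{density}
\exp\Big(X_k(x)-\frac1k\sum_{l=0}^{k-1}X_l\Big).
\end{equation}
We call the law of $x$ under $\Q$ the \emph{marginal} of the system. Let $m_l:=\E_\Q[x\mid\cF_l]$. Let $x^{(l)}$ be a replica which, given $\cF_l$, is distributed as $x$ and is independent of everything else. Since $(m_l)$ is a martingale,
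\[
\bar p_l:=\E_\Q R(m_l,m_l)=\E_\Q R(x,x^{(l)})
\]
is an overlap path, which we call the overlap path of the system.

The recursion gives $\nabla_{z_j}X_l=\sqrt{\Delta_j}\,m_l$ for $j\le l$. Gaussian integration by parts in~\eqref{density} then yields
\begin{equation}\label{ibp}
\E_\Q[z_j\mid\cF_{j-1},x]=\sqrt{\Delta_j}\ \E_\Q\Big[x-\frac1k\sum_{l=j}^{k-1}m_l\ \Big|\ \cF_{j-1},x\Big],
\end{equation}
where $\cF_{-1}$ is trivial. The derivative of $NF$ in a parameter is the $\Q$-expectation of the derivative of $X_k$. So~\eqref{ibp} and its analogue for $W$ give, when $t$ and all increments are positive,
\begin{equation}\label{deriv}
\frac{\partial F}{\partial t}=-\frac1{2kN}\sum_{l=0}^{k-1}\E_\Q\Xi(R(x,x^{(l)})),\qquad
\frac{\partial F}{\partial q_{l,i}}=-\frac{\bar p_{l,i}}{2kN}.
\end{equation}
As $F$ is continuous, it is nonincreasing in $q$, and
\begin{equation}\label{crude}
\psi(q;\mu)\le\frac1N\log\mu(\B^N)\le F(\mu)+K,\qquad
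\sup_{q\in\cQ}\cJ(p,q;\mu)\le\max_{q\in\cN_0}\cJ(p,q;\mu)+\frac1k .
\end{equation}

The next lemma is our form of the Laplace method.

\begin{lemma}\label{laplace}
Consider a system with law $\Q$, marginal $\nu$ and free entropy $F$, and let $0<\beta\le1/k$. Let $X'_k$ be another function of $(W,z,x)$ for which the recursion produces finite values $X'_{k-1},\dots,X_0'$. Then
\begin{equation}\label{super}
\E_\Q\big[e^{\beta(X_k'-X_k)}\mid\cF_l\big]\le e^{\beta(X_l'-X_l)}.
\end{equation}
If $X'_k$ is the Hamiltonian of a system with free entropy $F'$, then
\begin{equation}\label{mgf}
\E_\Q\exp\big(\beta\,[X'_k-X_k-N(F'-F)]\big)\le e^{C\beta^2N}.
\end{equation}
In particular, for every set $A$,
\begin{equation}\label{restrict}
F(t,q;\mu|_A)\ge F(t,q;\mu)-C\beta+\frac{\log\nu(A)}{\beta N}.
\end{equation}
Inequality~\eqref{restrict} does not require $\mu$ to have finite support.
\end{lemma}

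We call a system \emph{regular} if all its increments $\Delta_{l,i}$ are at least $\theta$ and if $F$, viewed as a function of $\Delta\in\R^{kN}$, satisfies
\begin{equation}\label{regular}
F(\Delta+d)\le F(\Delta)+\nabla F(\Delta)\cdot d+\frac{|d|^2}{N\theta}\qquad\text{whenever }\|d\|_\infty\le\theta/2.
\end{equation}
Regular systems are obtained by a small perturbation. For $y\in[\theta,3\theta]^{kN}$, let $\hat y$ be the path with increments $y$, and let $\mathrm{pen}(y):=|y-2\theta\one|^2/(N\theta)$. By~\eqref{deriv},
\begin{equation}\label{cost}
0\le F(t,q;\mu)-F(t,q+\hat y;\mu)\le\tfrac32k^{-3}.
\end{equation}
Let $q$ be a field path, and let $y$ maximize $F(t,q+\hat y;\mu)-\mathrm{pen}(y)$. Since $|\partial F/\partial\Delta_{l,i}|\le1/(2N)$, we have $\|y-2\theta\one\|_\infty\le\theta/4$. So the gradient vanishes at $y$, and maximality gives~\eqref{regular}. That is, $(t,q+\hat y,\mu)$ is regular.

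Both bounds rest on the following estimate.

\begin{proposition}[Overlap concentration]\label{sync}
Let $(t,q,\mu)$ be a regular system with marginal $\nu$ and overlap path $\bar p$. Let $(t,q,\mu')$ be a system with law $\Q'$ whose marginal satisfies $\nu'\le M^2\nu$. Then for every set $\cV=-\cV\subset[-K,K]^N$ of at most $M$ points,
\[
\frac1{kN}\sum_{l=0}^{k-1}\E_{\Q'}\big\|R(x,x^{(l)})-\bar p_l\big\|_\cV\le\frac C{\sqrt k}.
\]
\end{proposition}

The replicas here belong to the second system, while $\bar p$ belongs to the first. We prove this proposition and the lemmas at the end of the section.

\subsection{The upper bound}

\begin{proposition}[Interpolation bound]\label{upper}
For every $\mu$ and every overlap path $p$,
\[
F(\mu)\le\sup_{q\in\cQ}\cJ(p,q;\mu)+\frac C{\sqrt k}.
\]
\end{proposition}

\begin{proof}
Let $\epsilon=C_1/\sqrt k$, with $C_1$ chosen below. Consider
\[
\Lambda(t,q,y):=F(t,q+\hat y;\mu)-\mathrm{pen}(y)+\frac12\langle p,q\rangle-\frac{1-t}2\,\oXi(p)-\epsilon t
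\]
on the compact set where $t\in[0,1]$, $q\in(1-t)\cQ$ and $y\in[\theta,3\theta]^{kN}$. Let $(t,q,y)$ be a maximizer, and suppose $t>0$. The system $(t,q+\hat y,\mu)$ is regular. Let $\bar p$ be its overlap path, and put
\[
v_l:=\int_0^1\nabla\Xi\big(sp_l+(1-s)\bar p_l\big)\,\rmd s .
\]
Then $v\in\cQ$ and $\langle\bar p-p,v\rangle=\oXi(\bar p)-\oXi(p)$. By convexity of $\cQ$, the point $(t-\tau,q+\tau v,y)$ is admissible for $0\le\tau\le t$. By~\eqref{deriv}, the derivative of $\Lambda$ in $\tau$ at $\tau=0$ is
\[
\frac1{2kN}\sum_l\E_\Q\Xi(R(x,x^{(l)}))-\frac12\oXi(\bar p)+\epsilon .
\]
Apply Proposition~\ref{sync} with $\mu'=\mu$ and $\cV=\pm\cV_0$. Together with~\eqref{lip}, it shows that this derivative is positive if $C_1$ is large. This contradicts maximality, so $t=0$. Using~\eqref{cost},
\[
F(\mu)-\tfrac32k^{-3}-\epsilon\le\Lambda(1,0,2\theta\one)\le\Lambda(0,q,y)\le\cJ(p,q;\mu).\qedhere
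\]
\end{proof}

The proposition extends to every $\mu$ by discretization. Now let $\nu$ be the marginal of $(1,0,\mu)$, and let $\nu(A)\ge e^{-N/k^2}$. Inequality~\eqref{restrict} with $\beta=1/k$ gives $F(\mu)\le F(\mu|_A)+C/k$. Applying Proposition~\ref{upper} to $\mu|_A$, we obtain
\[
F(\mu)\le\phi_k(\mu)+\frac C{\sqrt k}.
\]

\subsection{The lower bound}

We show that the interpolation bound loses nothing once the configuration space is suitably cut.

\begin{proposition}\label{partition}
To each overlap path $p$ assign a set $\cN(p)$ of at most $M$ field paths. For every $\mu$ there exist a partition of $\B^N$ into at most $e^{N/k^2}$ cells $A_j$, and overlap paths $p^j$, such that
\[
\cJ(p^j,q;\mu|_{A_j})\le F(\mu)+\frac C{\sqrt k}\qquad\text{for all $j$ and all } q\in\cN(p^j).
\]
\end{proposition}

This extends to a general $\mu$ by pulling back the partition from a fine grid. Take $\cN(p)=\cN_0$. Every probability measure $\nu$ gives mass at least $e^{-N/k^2}$ to some cell, so~\eqref{crude} yields $\phi_k(\mu)\le F(\mu)+C/\sqrt k$. This completes the proof of Theorem~\ref{main}.

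The cells are found one at a time:

\begin{proposition}\label{cell}
For every nonzero $\mu$ there is an overlap path $p$ with the following property. For every set $\cN$ of at most $M$ field paths there is a set $A$ such that
\[
F(\mu|_A)\ge F(\mu)-2k^{-3}\qquad\text{and}\qquad\max_{q\in\cN}\cJ(p,q;\mu|_A)\le F(\mu)+\frac C{\sqrt k}.
\]
\end{proposition}

To prove this we use the free entropy at a prescribed marginal. For a probability measure $\nu'$ on the support $\Omega$ of $\mu$, let
\[
G(t,q;\nu'):=\inf_{h:\Omega\to\R}\big\{F(t,q;e^{-Nh}\mu)+\nu'(h)\big\}.
\]

\begin{lemma}\label{concave}
The function $(t,q)\mapsto G(t,q;\nu')$ is concave. The infimum is attained at a function $h$ that is finite on the support of $\nu'$ and equal to $+\infty$ elsewhere, and the system $(t,q,e^{-Nh}\mu)$ then has marginal $\nu'$.
\end{lemma}

\begin{proofof}{Proposition~\ref{partition}}
Start with $U=\Omega$. As long as $F(\mu|_U)\ge F(\mu)-K$, apply Proposition~\ref{cell} to $\mu|_U$ with $\cN=\cN(p)$. Declare the resulting set $A\subset U$ a cell, with path $p$, and remove it from $U$. This cell satisfies the required inequality because $F(\mu|_U)\le F(\mu)$.

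Let $Z_U$ be the integral in~\eqref{free} restricted to $U$. By Jensen's inequality,
\[
NF(\mu|_U)-NF(\mu|_{U\setminus A})=-\E\log\Big(1-\frac{Z_A}{Z_U}\Big)\ge\E\frac{Z_A}{Z_U}\ge e^{NF(\mu|_A)-NF(\mu|_U)}\ge e^{-2N/k^3}.
\]
So the procedure stops after at most $KNe^{2N/k^3}+1\le e^{N/k^2}-1$ steps. All remaining points form a last cell, to which we assign the path $p=0$. On this cell~\eqref{crude} gives $\cJ(0,q;\mu|_U)=\psi(q;\mu|_U)\le F(\mu|_U)+K\le F(\mu)$.
\end{proofof}

\begin{proofof}{Proposition~\ref{cell}}
Choose $y$ such that $(1,\hat y,\mu)$ is regular. Let $p$ be the overlap path of this system and $\nu$ its marginal. For a field path $q$, set
\[
a_q:=F(\mu)+\frac12\oXi(p)-\frac12\langle p,q\rangle .
\]
We need a set $A$ with $\psi(q;\mu|_A)\le a_q+C/\sqrt k$ for all $q\in\cN$. We first claim that
\begin{equation}\label{claim}
G(0,q;\nu')\le a_q+\frac C{\sqrt k}\qquad\text{for every field path $q$ and every }\nu'\le M^2\nu .
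\end{equation}
Let $h$ attain the infimum defining $G(1,\hat y;\nu')$, let $\mu'=e^{-Nh}\mu$, and let $\Q'$ be the law of $(1,\hat y,\mu')$. The concave function $G(\cdot,\cdot\,;\nu')$ lies below $F(\cdot,\cdot\,;\mu')+\nu'(h)$ and touches it at $(1,\hat y)$. Hence it lies below the tangent plane at that point. By~\eqref{deriv},
\[
G(0,q;\nu')\le G(1,\hat y;\nu')+\frac1{2kN}\sum_l\E_{\Q'}\Big[\Xi(R(x,x^{(l)}))-(q_l-\hat y_l)\cdot R(x,x^{(l)})\Big].
\]
We have $G(1,\hat y;\nu')\le F(1,\hat y;\mu)\le F(\mu)$ and $\hat y_l\le3k^{-3}$. The claim now follows from~\eqref{lip} and Proposition~\ref{sync}, applied with $\cV=\pm(\cV_0\cup\{q_0,\dots,q_{k-1}\})$. For an arbitrary $\nu'$ we still have $G(0,q;\nu')\le\psi(q;\mu)\le a_q+C$, by~\eqref{crude}.

Next we turn~\eqref{claim} into a statement about a single set. Let
\[
\mathcal H_q:=\{h:\Omega\to\R\ :\ \psi(q;e^{-Nh}\mu)\le a_q\}.
\]
This set is convex by H\"older's inequality. Adding a constant to $h$ subtracts the same constant from $\psi$, so $\inf_{h\in\mathcal H_q}\nu'(h)=G(0,q;\nu')-a_q$. Let $w=(w_q)_{q\in\cN}$ range over the compact convex set of families of nonnegative functions on $\Omega$ with $\sum_qw_q\le1$. The minimax theorem for the bilinear form $\sum_q\nu(w_qh_q)$ gives
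\[
\inf_{(h_q)\in\prod_q\mathcal H_q}\nu\Big(\big(\max_qh_q\big)_+\Big)=\max_w\sum_{q\in\cN}\nu(w_q)\big[G(0,q;\nu_q)-a_q\big],\qquad\nu_q:=\frac{w_q\,\nu}{\nu(w_q)},
\]
where terms with $\nu(w_q)=0$ are omitted. If $\nu(w_q)\ge M^{-2}$ then $\nu_q\le M^2\nu$, and~\eqref{claim} applies. The other terms contribute at most $M\cdot CM^{-2}$ in total. So there are functions $h_q\in\mathcal H_q$ with $\nu((\max_qh_q)_+)\le\epsilon$, where $\epsilon=C/\sqrt k$.

Let $A:=\{\max_qh_q\le2\epsilon\}$. Since $\mu|_A\le e^{2N\epsilon}e^{-Nh_q}\mu$, we have $\psi(q;\mu|_A)\le a_q+2\epsilon$ for all $q\in\cN$. By Markov's inequality $\nu(A)\ge1/2$. Finally, \eqref{cost} and~\eqref{restrict} with $\beta=k^{-8}$ give
\[
F(\mu|_A)\ge F(1,\hat y;\mu|_A)\ge F(1,\hat y;\mu)-Ck^{-8}\ge F(\mu)-2k^{-3}.\qedhere
\]
\end{proofof}

\begin{proofof}{Proposition~\ref{sync}}
Write $X_k,F$ for the Hamiltonian and free entropy of the first system, and $X_k',F'$ for those of the second. In this proof $m_l=\E_{\Q'}[x\mid\cF_l]$. For $1\le l\le k-2$ let
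\[
L_l:=k\,R\Big(x,\ \frac{z_{l+1}}{\sqrt{\Delta_{l+1}}}-\frac{z_l}{\sqrt{\Delta_l}}\Big).
\]

\emph{Step 1: $L_l$ concentrates around $\bar p_l$.} Let $u=k^{-6}v$ with $v\in\cV$, so that $\|u\|_\infty\le\theta/8$ and $|u|^2/\theta\le CN/k^8$. In the first system, replace $\sqrt{\Delta_{l+1}}$ by $\sqrt{\Delta_{l+1}}+u/\sqrt{\Delta_{l+1}}$ and $\sqrt{\Delta_l}$ by $\sqrt{\Delta_l}-u/\sqrt{\Delta_l}$. Let $X^u_k$ and $F^u$ be the Hamiltonian and free entropy of the new system. The two increments change by $2u+u^2/\Delta_{l+1}$ and $-2u+u^2/\Delta_l$. By direct computation for the Hamiltonian, and by~\eqref{deriv} and~\eqref{regular} for the free entropy,
\begin{equation}\label{taylor}
X_k^u-X_k\ge\frac{u\cdot L_l}k-\frac{|u|^2}\theta,\qquad N(F^u-F)\le\frac{u\cdot\bar p_l}k+\frac{18|u|^2}\theta .
\end{equation}
Now split
\[
X^u_k-X_k-N(F^u-F)=D_u+D,
\]
where $D_u:=X_k^u-X_k'-N(F^u-F')$ and $D:=X_k'-X_k-N(F'-F)$. Take $\beta=k^{-8}$. By~\eqref{mgf} for the second system,
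\[
\E_{\Q'}\max_uD_u\le\frac1\beta\log\sum_u\E_{\Q'}e^{\beta D_u}\le\frac{\log M}\beta+C\beta N\le\frac{CN}{k^8}.
\]
The quantity $D$ depends on $x$ only, and $\nu'\le M^2\nu$. So by~\eqref{mgf} for the first system,
\[
\E_{\Q'}D\le\frac1\beta\log\big(M^2\,\E_\Q e^{\beta D}\big)\le\frac{CN}{k^8}.
\]
Combining these two bounds with~\eqref{taylor} and multiplying by $k^7$, we get
\begin{equation}\label{step1}
\E_{\Q'}\|L_l-\bar p_l\|_\cV\le\frac{CN}k .
\end{equation}

\emph{Step 2: the overlap of $x$ with $m_l$.} Let $0\le l\le k-3$. Subtracting the identities~\eqref{ibp} for $j=l+1$ and $j=l+2$ gives
\[
\E_{\Q'}[L_{l+1}\mid\cF_l,x]=\E_{\Q'}[R(x,m_{l+1})\mid\cF_l,x].
\]
Therefore
\[
R(x,m_l)-\bar p_{l+1}=\E_{\Q'}\big[L_{l+1}-\bar p_{l+1}-R(x,m_{l+1}-m_l)\ \big|\ \cF_l,x\big].
\]
We have $\|R(x,m)\|_\cV\le K\sqrt N|m|$ for every $m$. So Jensen's inequality and~\eqref{step1} yield
\begin{equation}\label{step2}
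\E_{\Q'}\|R(x,m_l)-\bar p_{l+1}\|_\cV\le\frac{CN}k+K\sqrt N\,\E_{\Q'}|m_{l+1}-m_l| .
\end{equation}

\emph{Step 3: the overlap of two replicas.} Let $\zeta=(l+1)/k$ and $\tilde z:=z_{l+1}/(\zeta\sqrt{\Delta_{l+1}})$. For a fixed vector $b\in(\R^n)^N$, put $a=b/\sqrt{\Delta_{l+1}}$ and
\[
X_k'':=X_k'+b\cdot(x-\tilde z)-\frac{|a|^2}{2\zeta}.
\]
This is obtained from $X'_k$ by shifting $z_{l+1}$ by $a$ and then subtracting $(a\cdot z_{l+1}+|a|^2/2)/\zeta$. The same relation holds between $X''_{l+1}$ and $X'_{l+1}$. A change of variables in the Gaussian integral over $z_{l+1}$ then gives $X_l''=X_l'$. By~\eqref{super} with $\beta=1/k$,
\[
\E_{\Q'}\big[e^{b\cdot(x-\tilde z)/k}\mid\cF_l\big]\le e^{|a|^2/(2k\zeta)}\le e^{|b|^2/(2\theta)}.
\]
So, given $\cF_l$, the vector $x-\tilde z$ is sub-Gaussian with variance proxy $k^6$. It is also conditionally independent of $x^{(l)}$. Testing it against the vectors $vx^{(l)}$, $v\in\cV$, whose norms are at most $K\sqrt N$, we find
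\[
\E_{\Q'}\|R(x^{(l)},x-\tilde z)\|_\cV\le\sqrt{2k^6K^2N\log M}\le\frac{CN}{k^5}.
\]
By Jensen's inequality given $(\cF_{l+1},x^{(l)})$, the same bound holds with $m_{l+1}$ in place of $x$. We subtract to eliminate $\tilde z$, and obtain
\begin{equation}\label{step3}
\E_{\Q'}\|R(x^{(l)},x)-R(x^{(l)},m_l)\|_\cV\le\frac{CN}{k^5}+K\sqrt N\,\E_{\Q'}|m_{l+1}-m_l| .
\end{equation}

The pair $(x^{(l)},m_l)$ has the same law as $(x,m_l)$, so we may add~\eqref{step2} and~\eqref{step3}. We then sum over $l\le k-3$. Orthogonality of martingale increments gives $\sum_l\E_{\Q'}|m_{l+1}-m_l|\le\sqrt{kN}$. Monotonicity of $\bar p$ gives $\sum_l\|\bar p_{l+1}-\bar p_l\|_\cV\le KN$. The last two levels contribute at most $4KN$. The total is at most $CN\sqrt k$, as claimed.
\end{proofof}

\begin{proofof}{Lemma~\ref{laplace}}
By the recursion and the definition of $\Q$, for $1\le l\le k$,
\[
\E_\Q\big[e^{\frac lk(X_l'-X_l)}\mid\cF_{l-1}\big]\le e^{\frac lk(X'_{l-1}-X_{l-1})}.
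\]
(This is an equality unless $l=k$ and $X_k'$ is finite somewhere outside the support of $\mu$.) By Jensen's inequality we may replace $l/k$ by $\beta\le l/k$, and iterating gives~\eqref{super}. For a system, $X_0$ is a $C\sqrt N$-Lipschitz function of $(W,z_0)$, and this pair is standard Gaussian under $\Q$. So~\eqref{super} with $l=0$ and Gaussian concentration give~\eqref{mgf}. For~\eqref{restrict}, take $X_k'-X_k$ equal to $0$ on $A$ and to $-\infty$ elsewhere. This last case reads the same for a general $\mu$, with integrals in place of sums.
\end{proofof}

\begin{proofof}{Lemma~\ref{concave}}
Raising $h$ outside the support of $\nu'$ can only decrease the objective, so we may assume that $\nu'$ has full support. The objective is then convex in $h$, invariant under adding constants, and coercive modulo constants. So the infimum is attained, and the first-order condition says that the marginal is $\nu'$. We now prove concavity.

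\emph{Step 1: a finite statement.} Let $\mathcal I$ be a finite set and $\pi$ a probability vector with full support on $\mathcal I$. Let $\xi$ be a log-concave random vector in $\R^{\mathcal I}$, and $Z_\Sigma$ an independent centered Gaussian vector with covariance $\Sigma$. We claim that
\[
\mathcal G(\Sigma):=\min_h\Big\{\E\log\sum_{a\in\mathcal I}e^{w_a}-\pi\cdot h\Big\},\qquad w:=h+\xi+Z_\Sigma,
\]
is concave in $\Sigma$. By continuity we may assume that $\Sigma$ is positive definite. Then $w$ has a density $e^{-V}$ with $V$ smooth and convex, by Pr\'ekopa's theorem.

Let $\sigma_a=e^{w_a}/\sum_be^{w_b}$ and $\Gamma=\mathrm{diag}(\sigma)-\sigma\sigma^\top$. For maps $U,U'$ from $\R^{\mathcal I}$ to $\R^{\mathcal I}/\R\one$, define the inner product $(U,U'):=\E\,U(w)^\top\Gamma U'(w)$, where $h$ is the minimizer. Fix a symmetric matrix $T$, and let $f(w)$ have coordinates $\frac12(\mathbf e_a-\sigma)^\top T(\mathbf e_a-\sigma)$, where the $\mathbf e_a$ are the basis vectors.

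Differentiating in $\Sigma$ in the direction $T$ acts as $\frac12\sum_{a,b}T_{ab}\partial_a\partial_b$ in $h$. The derivatives of $\log\sum_ae^{w_a}$ are the cumulants of $\mathbf e_a$ when $a$ has law $\sigma$. So the second derivative of the objective in the direction $(T,u)$ is $\|f+u\|^2-\frac12\E\tr(T\Gamma T\Gamma)$. The minimizer is smooth in $\Sigma$, modulo constants, by the implicit function theorem. Hence
\begin{equation}\label{second}
\frac{\rmd^2}{\rmd s^2}\mathcal G(\Sigma+sT)\Big|_{s=0}=\min_{u\in\R^{\mathcal I}}\|f+u\|^2-\frac12\E\tr(T\Gamma T\Gamma).
\end{equation}

\emph{Step 2: the right side of~\eqref{second} is nonpositive.} Let
\[
\delta_cU:=\partial_cU+(\mathbf e_c-\sigma_c\one)\odot\big(U-(\sigma\cdot U)\one\big)-(\partial_cV)U,
\]
where $\odot$ is the entrywise product. Since $\partial_c\Gamma$ is a third cumulant, $-\delta_c$ is the formal adjoint of $\partial_c$. Modulo $\R\one$,
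\[
(\delta_c\partial_b-\partial_b\delta_c)U=(\partial_b\partial_cV)U+\Gamma_{bc}U+(\Gamma U)_b\,\mathbf e_c .
\]
Let $\cL:=-\sum_c\delta_c\partial_c$. Let $U$ be smooth with compact support, let $B$ be the matrix with columns $\partial_cU$, and let $B_s=(B+B^\top)/2$. Two integrations by parts give
\begin{align*}
\|\cL U\|^2&=\sum_{b,c}\|\partial_b\partial_cU\|^2+\E\tr\big((\nabla^2V)B^\top\Gamma B\big)+\E\big[\tr(\Gamma B^\top\Gamma B)+\tr(\Gamma B\Gamma B)\big]\\
&\ge2\E\tr(\Gamma B_s\Gamma B_s),
\end{align*}
because the first two terms are nonnegative and the third equals the last line. Moreover $\partial_cf=-T\Gamma\mathbf e_c$ modulo $\R\one$, so $(f,\cL U)=-\E\tr(\Gamma T\Gamma B_s)$. By the Cauchy--Schwarz inequality,
\[
(f,\cL U)^2\le\tfrac12\E\tr(T\Gamma T\Gamma)\ \|\cL U\|^2 .
\]
It remains to check that the maps $\cL U$ are dense in the orthogonal complement of the constant maps. Suppose that $U'$ has finite norm and is orthogonal to all of them. Then $\cL U'=0$ weakly. The principal part of $-\cL$ is the Laplacian, so $U'$ is smooth. For a smooth cutoff $\chi$,
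\[
0=(\cL U',\chi^2U')=\sum_c\|\partial_c(\chi U')\|^2-\big\|\,|\nabla\chi|\,U'\big\|^2 .
\]
Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$ shows that $U'$ is constant. This proves that $\mathcal G$ is concave.

\emph{Step 3: the recursion.} We use the representation by Ruelle cascades~\cite[Theorem 2.9]{Pan13}. Take the infinitely branching tree of depth $k-1$. At each node of depth $l-1$, take an independent unit Poisson process $\tau_1<\tau_2<\cdots$. Give the $j$th child the weight $\tau_j^{-k/l}$ and an independent copy of $z_l$. For a leaf $\alpha$, let $e^{\xi_\alpha}$ be the product of the weights along its branch, and let $X_{k-1}(\alpha)$ be computed with the copies of the $z_l$ on that branch. The representation states that
\[
NF(t,q;\mu)=\E\log\frac{\sum_\alpha e^{\xi_\alpha+X_{k-1}(\alpha)}}{\sum_\alpha e^{\xi_\alpha}} .
\]
Define $F_L$ by keeping only the first $L$ children of each node. By Jensen's inequality the logarithms have uniformly bounded exponential moments, so $F_L\to F$. The objectives built from $F_L$ are Lipschitz in $h$, and coercive modulo constants, uniformly in $L$. So their infima $G_L$ converge to $G$.

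As in~\cite{CHO26}, list the $L$ children of each node in a uniformly random order. The logarithms of their $\tau_j$ then have density proportional to $\exp(\sum_js_j-e^{\max_js_j})$. Thus $\xi$ is log-concave, and its law is invariant under the automorphisms of the finite tree. Let $\mathcal I=\Omega\times\{\text{leaves}\}$, and let $\pi$ be the product of $\nu'$ and the uniform measure. The Gaussian part of the Hamiltonian has covariance
\[
\Sigma_{t,q}\big((x,\alpha),(x',\alpha')\big)=t\,\Xi(R(x,x'))+q_{\alpha\wedge\alpha'}\cdot R(x,x'),
\]
where $\alpha\wedge\alpha'$ is the depth of the last common ancestor. This is linear in $(t,q)$. By convexity and symmetry, the minimum in $\mathcal G(\Sigma_{t,q})$ may be restricted to functions of $x$ alone. The deterministic terms of $X_k$ can be absorbed in $h$. It follows that $NG_L(t,q;\nu')-\mathcal G(\Sigma_{t,q})$ is affine in $(t,q)$. Hence $G_L$ is concave, and so is $G$.
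\end{proofof}

\begin{proofof}{Lemma~\ref{width}}
We subsample the sites, as in the argument of Katz and Trevisan~\cite{KT00} for locally decodable codes. We may assume $\eta>0$. Let $J$ contain each site independently with probability $\tau=\eta^{1/(s-1)}$. If the $\varepsilon_i$ are independent signs with means $r_i$, then $\nabla\Xi(r)=\E\nabla\Xi(\varepsilon\one_J/\tau)$ by multilinearity. Given $J$ there are $2^{|J|}$ sign patterns, so
\[
\E\sup_rg\cdot\nabla\Xi(r)\le\E\max_\varepsilon g\cdot\nabla\Xi(\varepsilon\one_J/\tau)\le\E\Big[\sqrt{2|J|}\ |\nabla\Xi(\one_J/\tau)|\Big].
\]
Furthermore,
\[
\E|\nabla\Xi(\one_J/\tau)|^2=\sum_i\sum_{e,e'\ni i}\lambda_e\lambda_{e'}\,\tau^{1-|e\cap e'|}\le N\big(K^2+\tau^{1-s}\eta\big)=N(K^2+1).
\]
Since $\E|J|=\tau N$, the Cauchy--Schwarz inequality concludes the proof.
\end{proofof}

\section{Proof of Theorem~\ref{product}}

Constants may now depend on $P_0$. Fix measures $\nu_1,\dots,\nu_N$ on $\mathcal A$. For a field path $q$, let $h_i^q$ attain the infimum in $G_1(q_{\cdot,i},\nu_i)$, in the sense of Lemma~\ref{concave}. We normalize it so that $e^{-h_i^q}P_0$ is a probability measure, and we set $\rho^q:=\bigotimes_ie^{-h_i^q}P_0$. The system $(0,q,\rho^q)$ splits over the sites and has marginal $\bigotimes_i\nu_i$.

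The functions $h_i^q+\log\nu_i$ are bounded by $C$ in absolute value on the support of $\nu_i$. To see this, consider the system at site $i$, and let $\omega_l=\sum_{j\le l}\sqrt{\Delta_{j,i}}\,z_{j,i}$, a Gaussian variable of variance at most $K$. Each $X_l$ is a $1$-Lipschitz function of $\omega_l$, and by~\eqref{deriv} its value at $0$ lies in $[-K,0]$. Integrating~\eqref{density} then shows that $\nu_i(a)/(e^{-h_i^q(a)}P_0(a))$ lies in $[e^{-C},e^C]$.

We say that $x\in\prod_i\mathrm{supp}\,\nu_i$ is \emph{typical for $q$} if
\[
\Big|\sum_i\big(f_i(x_i)-\nu_i(f_i)\big)\Big|\le\frac N{\sqrt k}
\]
for each of the following choices of $(f_i)$:
\[
f_i=h_i^q+\log\nu_i,\qquad f_i=\log\nu_i,\qquad f_i(a)=ax_i^*,\qquad f_i(a)=v_iax_i^*\quad(v\in\cV_0).
\]
By~\eqref{lip}, the density $\rmd\mu_\R/\rmd\rho^q$ equals $\exp\big(\Xi(R(\bar x,x^*))+\sum_i\nu_i(h_i^q)+O(N/\sqrt k)\big)$ at typical points. So for a nonempty set $A$ of points typical for $q$,
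\begin{equation}\label{typical}
\psi(q;\mu_\R|_A)=\frac1N\Xi(R(\bar x,x^*))+\frac1N\sum_iG_1(q_{\cdot,i},\nu_i)+\big[\psi(q;\rho^q|_A)-\psi(q;\rho^q)\big]+O(k^{-1/2}).
\end{equation}

\subsection{The upper bound}

We may assume that $\mu_I\ne0$. Let $\nu$ be the marginal of $(1,0,\mu_I)$. For a set $U$ with $\nu(U)>0$, let $\mathbf m(U)\in\R^{N|\mathcal A|}$ list the one-site marginals of $\nu(\cdot\mid U)$. Choose $U$ maximizing $|\mathbf m(U)|^2+k^2\log\nu(U)$. Since $0\le|\mathbf m|^2\le N$, we have $\nu(U)\ge e^{-N/k^2}$. Let the $\nu_i$ be the marginals of $\nu(\cdot\mid U)$. They satisfy $\bar x\cdot x^*/N\in I$, because $I$ is convex.

Consider a partition of $U$ into at most $M^2$ parts $U_j$, and let $w_j=\nu(U_j\mid U)$. By maximality of $U$,
\[
\sum_jw_j|\mathbf m(U_j)-\mathbf m(U)|^2=\sum_jw_j|\mathbf m(U_j)|^2-|\mathbf m(U)|^2\le k^2\sum_jw_j\log\frac1{w_j}\le\frac{2N}{k^{14}}.
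\]
Take all the tests $(f_i)$ that define typicality for some $q\in\cN_0$, with both signs, and with the test $\log\nu_i$ replaced by $\max(\log\nu_i,-k)$. This truncation changes each $f_i$ by at most $|\mathcal A|e^{-k}$ in $L^1(\nu_i)$. There are at most $M^2$ tests, all bounded by $k$. Partition $U$ according to which test has the largest deviation. By the Cauchy--Schwarz inequality, the largest deviation has mean at most $CN/k^6$ under $\nu(\cdot\mid U)$. Hence the set $A$ of points of $U\cap\mathrm{supp}\,\nu$ that are typical for every $q\in\cN_0$ satisfies $\nu(A)\ge\frac12e^{-N/k^2}$.

By~\eqref{restrict} with $\beta=1/k$, Proposition~\ref{upper} and~\eqref{crude},
\[
\Phi(I)\le\inf_p\max_{q\in\cN_0}\cJ(p,q;\mu_\R|_A)+\frac C{\sqrt k}.
\]
The bracket in~\eqref{typical} is nonpositive, so the right side is at most $\varphi_k(I)+C/\sqrt k$.

\subsection{The lower bound}

Let $\nu_1,\dots,\nu_N$ satisfy $\bar x\cdot x^*/N\in I$, and let $\nu=\bigotimes_i\nu_i$. For each overlap path $p$, let $q(p)$ be a field path that attains the supremum in $S(p_{\cdot,i},\nu_i)$ at every site. By Hoeffding's inequality $\mu_{I^+}\neq0$. Apply Proposition~\ref{partition} to $\mu_{I^+}$ with $\cN(p)=\{q(p)\}$.

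Under $\nu$, each bounded test fails with probability at most $2e^{-N/(Ck)}$, again by Hoeffding's inequality. The test $\log\nu_i$ fails with probability at most $Ck/N$, by Chebyshev's inequality. There are at most $e^{N/k^2}$ cells. So with probability at least $1/2$, the point $x$ is typical for all the paths $q(p^j)$. Such points have overlap in $I^+$. Hence some cell $A_j$ contains a set $A$ of such points with $\nu(A)\ge\frac12e^{-N/k^2}$.

Let $p=p^j$ and $q=q(p)$. By~\eqref{restrict} for the system $(0,q,\rho^q)$ with $\beta=1/k$, the bracket in~\eqref{typical} is at least $-C/k$. Therefore
\[
\frac1N\Xi(R(\bar x,x^*))+\frac1N\sum_iS(p_{\cdot,i},\nu_i)-\frac12\oXi(p)\le\cJ(p,q;\mu_{I^+}|_{A_j})+\frac C{\sqrt k}\le\Phi(I^+)+\frac{C}{\sqrt k}.
\]
Since the $\nu_i$ were arbitrary, $\varphi_k(I)\le\Phi(I^+)+C/\sqrt k$. This completes the proof of Theorem~\ref{product}. \qed

\begin{small}
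\begin{thebibliography}{GKKZ23}

\bibitem[ALM+19]{ALMKZ19} B.~Aubin, B.~Loureiro, A.~Maillard, F.~Krzakala and L.~Zdeborov\'a. The spiked matrix model with generative priors. arXiv:1905.12385, 2019.

\bibitem[BDM+16]{BDM16} J.~Barbier, M.~Dia, N.~Macris, F.~Krzakala, T.~Lesieur and L.~Zdeborov\'a. Mutual information for symmetric rank-one matrix estimation: A proof of the replica formula. \emph{NeurIPS}, 2016.

\bibitem[BM19]{BM19} J.~Barbier and N.~Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields}, 174, 2019.

\bibitem[BMM17]{BMM17} J.~Barbier, N.~Macris and L.~Miolane. The layered structure of tensor estimation and its mutual information. arXiv:1709.10368, 2017.

\bibitem[BMu17]{BMu17} A.~Basak and S.~Mukherjee. Universality of the mean-field for the Potts model. \emph{Probab. Theory Related Fields}, 168, 2017.

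\bibitem[BoM26]{BoM26} J.~Boursier and J.-C.~Mourrat. Free energy of non-convex multi-species Ising spin glasses with external fields. arXiv:2610.18350, 2026.

\bibitem[CCM22]{CCM22} F.~Camilli, P.~Contucci and E.~Mingione. An inference problem in a mismatched setting: a spin-glass model with Mattis interaction. \emph{SciPost Phys.}, 12, 2022.

\bibitem[CD16]{CD16} S.~Chatterjee and A.~Dembo. Nonlinear large deviations. \emph{Adv. Math.}, 299, 2016.

\bibitem[CHI26]{CHO26} H.-B.~Chen, F.-H.~Ho and V.~Issa. Free energy of non-convex vector spin glasses. arXiv:2610.18744, 2026.

\bibitem[CIM26]{CIM26} H.-B.~Chen, V.~Issa and J.-C.~Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636, 2026.

\bibitem[CM26]{CM26} H.-B.~Chen and J.-C.~Mourrat. Free energy of non-convex multi-species spherical spin glasses. arXiv:2609.32710, 2026.

\bibitem[CMX22]{CMX22} H.-B.~Chen, J.-C.~Mourrat and J.~Xia. Statistical inference of finite-rank tensors. \emph{Ann. H. Lebesgue}, 5, 2022.

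\bibitem[CE19]{CE19} D.~Cordero-Erausquin. On matrix-valued log-concavity and related Pr\'ekopa and Brascamp--Lieb inequalities. \emph{Adv. Math.}, 351, 2019.

\bibitem[EK18]{EK18} A.~El Alaoui and F.~Krzakala. Estimation in the spiked Wigner model: A short proof of the replica formula. \emph{IEEE ISIT}, 2018.

\bibitem[Eld18]{Eld18} R.~Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.}, 28, 2018.

\bibitem[FP95]{FP95} S.~Franz and G.~Parisi. Recipes for metastable states in spin glasses. \emph{J. Physique I}, 5, 1995.

\bibitem[FT04]{FT04} S.~Franz and F.~L.~Toninelli. Kac limit for finite-range spin glasses. \emph{Phys. Rev. Lett.}, 92, 2004.

\bibitem[Gue03]{Gue03} F.~Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.}, 233, 2003.

\bibitem[GKKZ22]{GKKZ22} A.~Guionnet, J.~Ko, F.~Krzakala and L.~Zdeborov\'a. Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918, 2022.

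\bibitem[GKKZ23]{GKKZ23} A.~Guionnet, J.~Ko, F.~Krzakala and L.~Zdeborov\'a. Estimating rank-one matrices with mismatched prior and noise: universality and large deviations. arXiv:2306.09283, 2023.

\bibitem[Int26]{Int26} Interpolation is all you need: mean-field spin-glasses beyond convexity. arXiv:2612.24240, 2026.

\bibitem[KT00]{KT00} J.~Katz and L.~Trevisan. On the efficiency of local decoding procedures for error-correcting codes. \emph{STOC}, 2000.

\bibitem[LM19]{LM19} M.~Lelarge and L.~Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Related Fields}, 173, 2019.

\bibitem[Mou21]{Mou21} J.-C.~Mourrat. Nonconvex interactions in mean-field spin glass models. \emph{Probab. Math. Phys.}, 2, 2021.

\bibitem[Pan13]{Pan13} D.~Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.

\bibitem[Pan15]{Pan15} D.~Panchenko. The free energy in a multi-species Sherrington--Kirkpatrick model. \emph{Ann. Probab.}, 43, 2015.

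\bibitem[Rau13]{Rau13} H.~Raufi. Log concavity for matrix-valued functions and a matrix-valued Pr\'ekopa theorem. arXiv:1311.7343, 2013.

\bibitem[Tal06]{Tal06} M.~Talagrand. The Parisi formula. \emph{Ann. of Math.}, 163, 2006.

\end{thebibliography}
\end{small}

\end{document}
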